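# A binary treatment generically identifies its own longitudinal effects under self-censoring in finite-state Markov models

Claude

*Autonomous unpublished manuscript*

## Abstract

In health records, a patient's state is measured only at visits, and the chance of a visit depends on that state. The self-censoring model addresses this by using the treatment as a shadow variable. Existing nonparametric results then need completeness or range conditions, which typically fail when the treatment is binary and health takes more than two values. We show that patients who miss visits can supply the remaining information.

We assume that health is a time-homogeneous Markov chain on $K$ states with positive transition probabilities, and that treatment is chosen from the record and only at visits. The visit hazard may depend arbitrarily on the record, the time since the last visit and the current state, but not on the treatment in force. For all hazards outside one closed null set, we find the exact identified set for every pair of distinct transition matrices. For these hazards, invertibility of either matrix implies that every contrast between modified treatment policies is point identified, with no relevance condition. Six time points suffice for every $K$. Over compact classes of such laws, contrasts are uniformly estimable at the root-$n$ rate, even at and near the null, where the shadow variable has no strength. For a real-valued state, we prove nonparametric identification from four time points at regular laws with an additive logistic hazard that varies with the record, a monotone treatment likelihood ratio and an injective transition operator.

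## 1 Introduction

Electronic health records are a major source of evidence on treatments that vary over time. Patients contribute data when they seek care, and they seek care partly because of the outcomes under study. These outcomes are therefore missing not at random.

Díaz (2026) treats this problem with a longitudinal self-censoring model. Visits may depend on the record and on the current, possibly unrecorded, health state. Treatment affects visits only through health, which makes it a shadow variable. The targets are effects of modified treatment policies (Díaz et al., 2023) that leave the visit process alone, and they are identified under a range condition on an adjoint operator.

The range condition excludes the most common application. For a binary treatment, it forces the probability of treatment among complete cases to be a particular rational function of the outcome (Díaz, 2026, Appendix A.2, Example 5). A second difficulty appears after a missed visit. Treatment is then a function of the record, so the range of the adjoint contains no function that varies with the next state. The first difficulty is shared by the nonparametric shadow-variable literature, which requires the shadow variable to be rich enough for the missing variable or for the target (d'Haultfœuille, 2010; Chen et al., 2023; W. Li et al., 2023; Miao et al., 2024; Zuo et al., 2026). Two treatment levels give two equations, and a state with $K$ values has $K$ unknown response probabilities.

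We show that this count is misleading when health is Markov. Among patients who return after the same gap and in the same state, the ratio of treated to untreated patients does not involve the hazard of that return. It does depend on who left the gap earlier, and those departures are observed. Comparing ratios across gap lengths reveals how many patients stayed away in each state. This yields three results.

1. For finite state spaces, one null set of visit hazards contains all exceptions. Outside it, any effect of treatment on any transition identifies both transition matrices up to an explicit linear space. That space is trivial if either matrix is invertible (Theorem 1).
2. A weak treatment is a weak shadow variable, but this does not slow the estimation of its effect. Policy contrasts admit root-$n$ estimators and confidence intervals uniformly over compact classes that avoid the null set and have a trivial linear space. These classes may contain the causal null (Theorem 2).
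3. For an ordered state, discrete or continuous, explicit conditions on the true law replace genericity (Theorem 3).

The price is the Markov assumption, together with an exclusion restriction that lasts beyond the first period of a gap.

Several lines of work are related. Tang et al. (2003) and Zhao and Shao (2015) remove the response mechanism by conditioning on respondents, as we do, and then rely on a parametric outcome model. Y. Li et al. (2023) use the other coordinates of a multivariate outcome as shadow variables. Neither earlier nor later records can play that role here, because every recorded value and every missed visit may change later hazards. Multistate models with disease-driven visits specify a joint model for health and visits (Lange et al., 2015; Cook and Lawless, 2021). Barsotti et al. (2014) recover a chain from random observation times that are independent of it.

Two ideas are borrowed from other fields. Learning the size of an unseen population from the change in its composition after known removals is the change-in-ratio method of animal ecology (Kelker, 1940; Chapman, 1955). The dimension count that produces one exceptional set for all transition matrices follows the generic observability arguments of Aeyels (1981) and Sontag (2002). The main new step is Lemma 2, which determines the alternatives that can survive two freely varying hazards.

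Section 2 gives the model and reduces identification to a system of equations. Sections 3 and 4 solve the system. Proofs are in the appendices.

## 2 Observed data and causal model

At each time $t=1,\dots,\tau$, a health state $C_t$, a visit indicator $R_t$ and a treatment $A_t\in\{0,1\}$ are generated in that order, with $R_1=1$. Let $L_t=C_t$ if $R_t=1$, and let $L_t$ be a missing-value symbol otherwise. The record at time $t$ is $H_t=(L_1,A_1,\dots,A_{t-1},L_t)$, and we observe $O=H_\tau$. The outcome is $Y_t=f(C_t)$ for a bounded function $f$. Overbars denote histories. Densities are taken with respect to counting measure for a finite state space and Lebesgue measure for a real-valued state.

**Assumption 1 (Treatment at visits).** If $R_t=0$, then $A_t=A_{t-1}$. If $R_t=1$, then $\Pr(A_t=a\mid \bar C_t,\bar R_t,\bar A_{t-1})=g_t(a\mid H_t)>0$ for $a=0,1$.

**Assumption 2 (Markov health).** The state $C_1$ has a positive density. There are positive transition densities $P=(P_0,P_1)$ such that $C_{t+1}$ has density $P_{A_t}(C_t,\cdot)$ given $(\bar C_t,\bar R_t,\bar A_t)$.

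Assumption 2 is a time-homogeneous, first-order version of the health dynamics in the full-history model of Díaz (2026). It implies that visits affect health only through treatment.

Let $h$ be a record ending in a visit at time $s$, and let $x_h$ be its last state. Let $T$ be the number of periods until the next visit, with $T=\infty$ if there is none. For $1\le j\le\tau-s$, define the densities
$$
\begin{aligned}
V_j^a(h,z)&=\Pr(T\ge j,\ C_{s+j}=z\mid H_s=h,\ A_s=a),\\
F_j^a(h,z)&=\Pr(T= j,\ C_{s+j}=z\mid H_s=h,\ A_s=a).
\end{aligned}
$$
The observed law determines $F$. The visit hazard is $\pi_j^a=F_j^a/V_j^a$. Fix a set $\mathcal H$ of records ending in a visit at a common time $s$, and an integer $J\le\tau-s$.

**Assumption 3 (Visit positivity).** All hazards $\pi_j^a(h,z)$ are bounded away from 0 and 1.

**Assumption 4 (Shadow variable exclusion through the gap).** For $h\in\mathcal H$ and $j\le J$, we have $\pi_j^0(h,z)=\pi_j^1(h,z)=:\pi_j(h,z)$.

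For $j=1$, this is the exclusion restriction of Díaz (2026). For $j>1$, it also asks that the prescription have no direct effect on visits later in the gap. It holds if a visit is determined by the record at the last visit, the elapsed time, the current state and independent noise. It can fail if visits depend directly on earlier unrecorded states.

Let $\mathcal M$ be the set of laws satisfying Assumptions 1–4. Identification always refers to this model.

A modified treatment policy $d$ replaces $A_t$ by $d_t(A_t,H_t)$ at visits. Define
$$
g_t^d(a\mid h)=\sum_{a':\,d_t(a',h)=a}g_t(a'\mid h),\qquad
\Omega_t=\prod_{i\le t:\,R_i=1}\frac{g_i^d(A_i\mid H_i)}{g_i(A_i\mid H_i)}.
$$
For $t<\tau$, our targets are
$$
\theta_{t+1}(d)=E(\Omega_tY_{t+1}),\qquad \psi=\theta_{t+1}(d)-\theta_{t+1}(d').
$$
Under sequential randomization given the record, $\theta_{t+1}(d)$ is the counterfactual mean under $d$ when visits evolve naturally (Díaz et al., 2023; Díaz, 2026, proof of Theorem 2).

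A standard telescoping argument reduces these targets to the transition densities. Products and powers of transition densities denote composition.

**Proposition 1 (Policy means from transitions).** Put $A_0=0$ and $\Delta_i=(P_1^i-P_0^i)f$. Under Assumptions 1 and 2,
$$
\theta_{t+1}(d)=E\{P_0^tf(C_1)\}+\sum_{i=1}^tE\{\Omega_i(A_i-A_{i-1})\Delta_{t+1-i}(C_i)\}. \tag{1}
$$

Treatment changes only at visits. Thus every term in (1) is a function of $P$ and the observed law.

For a candidate pair $Q=(Q_0,Q_1)$, reconstruct the patients still in the gap by
$$
V_1^a[Q](h,\cdot)=Q_a(x_h,\cdot),\qquad V_{j+1}^a[Q]=(V_j^a[Q]-F_j^a)\,Q_a. \tag{2}
$$
Write $\circ$ for the pointwise product, and let $\Phi(Q,F)$ collect the functions
$$
\Phi_j=V_j^1[Q]\circ F_j^0-V_j^0[Q]\circ F_j^1,\qquad h\in\mathcal H,\ j\le J. \tag{3}
$$
Call $Q$ *compatible* if some law in $\mathcal M$ has transition densities $Q$ and the given observed law.

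**Lemma 1 (Change-in-ratio equations).** A pair $Q$ of positive transition densities is compatible if and only if

(i) the ratios $F_j^a/V_j^a[Q]$, over all records and gap lengths, lie in a compact subset of $(0,1)$; and

(ii) $\Phi(Q,F)=0$.

The equation $\Phi_1=0$, with the requirement that $Q_0$ and $Q_1$ integrate to one, is the usual bridge equation. It leaves at least $K-2$ free parameters in each row. The next equation is
$$
\frac{F_2^1(h,y)}{F_2^0(h,y)}=\frac{Q_1^2(x_h,y)-(F_1^1Q_1)(h,y)}{Q_0^2(x_h,y)-(F_1^0Q_0)(h,y)}.
$$
It uses the patients who missed exactly one visit, and it introduces no new unknown.

## 3 Causal effects with finitely many health states

In this section the state takes $K\ge2$ values. We require every state to equal $x_h$ for some $h\in\mathcal H$, and
$$
J=2b+1\quad\text{for an integer $b$ with}\quad b\,|\mathcal H|\ge 3K(K-1). \tag{4}
$$
Two choices are useful.

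- Let $\mathcal H$ be the $K$ baseline records. Then $\tau\ge6K-4$ is enough, and Assumption 4 concerns only the first gap. This choice covers hazards that depend on the record only through the last recorded state.
- Let $\mathcal H$ be the $K^3$ records with visits at times 1, 2 and 3 and with $A_1=A_2=0$. Then $b=1$ and $\tau=6$ are enough for every $K$.

### 3.1 Identification

Write $\pi\in(0,1)^{JK|\mathcal H|}$ for the array of hazards in Assumption 4. Let $\pi_{\max}(z)$ be the largest hazard at state $z$ over all records, treatments and gap lengths. For $\delta\in\mathbb R^K$, let $D_\delta$ be the diagonal matrix with entries $\delta$, and define
$$
\mathcal N(P)=\{\delta:\ P_0D_\delta P_0=P_1D_\delta P_1=0\}.
$$
Equivalently, $\delta(C_t)$ has mean zero given $(C_{t-1},C_{t+1})$ in the chain run under either sustained treatment. An example is a centered function of a coordinate that is redrawn independently each period. If either matrix is invertible, then $\mathcal N(P)=\{0\}$.

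**Theorem 1 (Exact identified set).** Under (4), there is a relatively closed semialgebraic set $\mathcal E\subset(0,1)^{JK|\mathcal H|}$ of Lebesgue measure zero, not depending on $P$, such that the following holds for every law in $\mathcal M$.

(a) If $P_0\ne P_1$ and $\pi\notin\mathcal E$, the compatible pairs are exactly
$$
(P_0D_{1+\delta},\ P_1D_{1+\delta}),\qquad \delta\in\mathcal N(P),\quad 1+\delta>\pi_{\max}. \tag{5}
$$
These pairs are also compatible when $\pi\in\mathcal E$.

(b) If $P_0=P_1$, the common matrix is not identified. Every compatible pair has $Q_0=Q_1$, so every policy contrast is identified and equals zero.

The theorem gives a dichotomy. If $P_0\ne P_1$ and $\mathcal N(P)=\{0\}$, the matrices are identified for almost every visit hazard. Otherwise they are identified for none. In part (a), it is enough for treatment to change the transitions out of a single state. Rows that treatment does not affect are recovered as well.

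**Corollary 1 (Identification of policy effects).** Suppose that (4) holds and $\pi\notin\mathcal E$.

(a) If $P_0\ne P_1$, the identified set of $\theta_{t+1}(d)$ is the interval
$$
\big\{\theta_{t+1}(d)+E[\Omega_t\,\delta(C_{t+1})Y_{t+1}]:\ \delta\in\mathcal N(P),\ 1+\delta>\pi_{\max}\big\}.
$$
It is a point if and only if the expectation vanishes for all $\delta\in\mathcal N(P)$.

(b) If $\mathcal N(P)=\{0\}$, every policy contrast is point identified, whether or not $P_0=P_1$.

**Example 1 (Multistate models).** Suppose each $P_a$ is the exponential of an irreducible generator. Then $P_a$ is positive and invertible. Corollary 1(b) therefore applies to every pair of irreducible continuous-time multistate models on the time grid.

**Example 2 (An exceptional set is needed).** Suppose the state has two independent coordinates, so that $P_a=S_a\otimes U$, and suppose the hazard is constant. Take $Q_a=S_a\otimes U'$ with $U'$ near $U$. By (2), both $V_j^a[Q]$ and $F_j^a$ are tensor products of the same row of $S_a^j$ with vectors that do not depend on $a$. Hence $\Phi(Q,F)=0$, and $U$ is not identified, even if all matrices are invertible. Identification in Theorem 1 thus makes use of the informativeness of visits.

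### 3.2 Estimation theory

Identification of $P$ breaks down as $P_1-P_0$ approaches zero. The next result shows that it breaks down slowly enough to leave contrasts unaffected.

Fix $c>0$. Let $\mathcal M_c$ consist of the laws in $\mathcal M$ whose baseline, transition and treatment probabilities are at least $c$, and whose hazards lie in $[c,1-c]$. Let $\mathcal K$ be a compact set of values $(P,\pi)$ with $P$ positive, $\mathcal N(P)=\{0\}$ and $\pi\notin\mathcal E$. It may contain points with $P_0=P_1$. Write $\mathcal M_c(\mathcal K)$ for the laws in $\mathcal M_c$ with $(P,\pi)\in\mathcal K$.

Let $\mathcal Q$ be the set of pairs of stochastic matrices with entries at least $c/2$. Norms are Euclidean. The constants in $\lesssim$ depend only on $K,\tau,\mathcal H,J,c,\mathcal K$ and $f$.

**Proposition 2 (Stability).** Under (4), for every law in $\mathcal M_c(\mathcal K)$ and every $Q\in\mathcal Q$,
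$$
\|(Q_1-Q_0)-(P_1-P_0)\|+\|P_1-P_0\|\,\|Q-P\|\ \lesssim\ \|\Phi(Q,F)\|. \tag{6}
$$

An error common to both matrices can be amplified by $1/\|P_1-P_0\|$. It enters a contrast multiplied by $\|P_1-P_0\|$, and the two factors cancel. This happens because the shadow variable is the treatment whose effect is being estimated.

### 3.3 Estimators

Let $p$ be the distribution of $O$, and let $\hat p$ be the empirical distribution of $n$ independent records. Compute $\hat F$ and $\hat g$ as conditional frequencies, using fixed probability values in empty cells. Clip $\hat g$ to $[c/2,1-c/2]$, and take a measurable choice of
$$
\hat P\in\arg\min_{Q\in\mathcal Q}\|\Phi(Q,\hat F)\|.
$$
Obtain $\hat\theta_{t+1}(d)$ and $\hat\psi$ by substituting $\hat P$, $\hat g$ and $\hat p$ in (1). No visit hazard or bridge function is fitted.

For inference, let $I_n$ be the smallest interval containing the values of $\psi$ over all laws in $\mathcal M_c$ whose observed distribution is within $(\alpha n)^{-1/2}$ of $\hat p$. Here $\alpha\in(0,1)$, and $I_n$ is empty if there is no such law.

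**Theorem 2 (Root-$n$ inference without relevance).** Assume (4).

(a) Uniformly over $\mathcal M_c(\mathcal K)$,
$$
E|\hat\psi-\psi|+\|P_1-P_0\|\,E\|\hat P-P\|\lesssim n^{-1/2}.
$$

(b) For every $n$, the interval $I_n$ covers $\psi$ with probability at least $1-\alpha$ under every law in $\mathcal M_c$. Over $\mathcal M_c(\mathcal K)$, its expected length is $\lesssim(\alpha n)^{-1/2}$.

(c) At any law in $\mathcal M_c(\mathcal K)$ with $P_0\ne P_1$, the Jacobian $\Gamma$ of $\Phi(\cdot,F)$ at $P$, in the free entries of the matrices, has full column rank. In those coordinates,
$$
\hat P-P=-(\Gamma^\top\Gamma)^{-1}\Gamma^\top\Phi(P,\hat F)+o_p(n^{-1/2}).
$$
The estimators $\hat\theta_{t+1}(d)$ are asymptotically linear and jointly asymptotically normal over times and policies.

Coverage in (b) does not require $\pi\notin\mathcal E$ or $\mathcal N(P)=\{0\}$. These conditions affect only the length of the interval.

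## 4 Causal effects with an ordered or continuous health state

We now let the state space be $\mathbb R$ or a set of $K\ge2$ real numbers, and we drop (4). Take $\tau\ge4$ and $J=2$, and let $\mathcal H$ be the set of all records ending in a visit at time 2. For states $x$ and $y$, define
$$
m_a(z)=P_a(x,z)P_a(z,y),\qquad r(z)=m_1(z)/m_0(z).
$$

**Theorem 3 (Identification at logistic hazards).** Suppose the true law belongs to $\mathcal M$ and satisfies the following conditions.

(i) For $h\in\mathcal H$, $\operatorname{logit}\pi_1(h,z)=u(h)+q(z)$, where $u$ and $q$ are bounded and $q$ is strictly monotone. For almost every $x$, the law of $u(H_2)$ given $R_2=1$ and $C_2=x$ has infinite support. With $K$ states, at least $K$ support points suffice.

(ii) For almost every $(x,y)$, the function $r$ is strictly monotone, and
$$
\iint_{z\ne z'}\left|\frac{r(z)-r(z')}{q(z)-q(z')}\right|m_0(z)m_0(z')\,dz\,dz'<\infty.
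$$

(iii) If $\delta$ is bounded and $P_0\delta=0$ almost everywhere, then $\delta=0$ almost everywhere.

Then $P_0$, $P_1$ and all policy means are identified in $\mathcal M$.

These conditions restrict only the true law. Competing laws may have any positive transition densities and any hazards allowed by Assumptions 3 and 4. Condition (iii) is completeness of one health state for the next. It does not ask the binary treatment to be complete for anything.

**Corollary 2 (Gaussian autoregression).** Suppose the true law belongs to $\mathcal M$, that $P_a(x,\cdot)$ is the $N(\phi x+\beta a,1)$ density, and that (i) holds with $q=\tanh$. Then $(P_0,P_1)$ is identified in $\mathcal M$ if and only if $\beta\phi(1-\phi)\ne0$.

## 5 Conclusion

Under a Markov model for health, the number of treatment levels need not limit what the self-censoring model can identify. With finitely many states, an invertible transition matrix and a hazard outside a fixed null set, a binary treatment identifies all of its policy contrasts. The root-$n$ rate persists as the effect tends to zero. The additional information comes from comparing the two treatment groups among patients who return after missed visits.

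Our assumptions are not nested within those of Díaz (2026), whose observed-history analysis makes no Markov assumption. The constants in Theorem 2 may be large when $K$ is large or $\pi$ is close to $\mathcal E$. The criterion defining $\hat P$ is not convex in general, and we make no efficiency claim. Higher-order dynamics, structural zeros in the transition matrices and estimation rates for continuous states remain open.

## Appendix A Proofs for the general model

### A.1 Proof of Proposition 1

Let $M_i=\Omega_i\,(P_{A_i}^{t+1-i}f)(C_i)$. Assumption 2 gives $EM_t=\theta_{t+1}(d)$. With $\Omega_0=1$, Assumption 1 gives $E(\Omega_i\mid\bar C_i,\bar R_i,\bar A_{i-1})=\Omega_{i-1}$. For $2\le i\le t$, it follows that
$$
EM_{i-1}=E\{\Omega_{i-1}(P_{A_{i-1}}^{t+1-i}f)(C_i)\}=E\{\Omega_i(P_{A_{i-1}}^{t+1-i}f)(C_i)\}.
$$
Hence $EM_i-EM_{i-1}$ is the $i$th summand of (1). Likewise, $EM_1-E\{P_0^tf(C_1)\}$ is the first summand. Summing proves (1). ∎

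### A.2 Proof of Lemma 1

On $\{T>j\}$, the treatment at time $s+j$ is still $a$. Assumption 2 therefore gives $V_{j+1}^a=(V_j^a-F_j^a)P_a$, so that $V_j^a=V_j^a[P]$.

Apply this to a law with transition densities $Q$ and the given $F$. Its hazards are $F_j^a/V_j^a[Q]$, so Assumptions 3 and 4 give (i) and (ii).

Conversely, assume (i) and (ii). Construct a law with the given baseline distribution and treatment probabilities, and with transition densities $Q$. Consider a patient whose last visit was $j$ periods ago, with record $h$ and treatment $a$, and whose current state is $z$. Let that patient visit with probability $F_j^a(h,z)/V_j^a[Q](h,z)$.

This law belongs to $\mathcal M$. By induction on $j$, its densities $V_j^a$ are $V_j^a[Q]$ and its densities $F_j^a$ are the given ones. The density of $O$ is a product of the baseline density, treatment probabilities, factors $F_j^a$ for completed gaps, and a factor $1-\sum_j\int F_j^a$ for the last gap. It is therefore unchanged. ∎

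## Appendix B Proofs for finitely many states

### B.1 Auxiliary results

When $Q_1/P_1=Q_0/P_0$ entrywise, the equations (3) hold trivially if $P_1=P_0$ or if $Q=P$. We first divide out these two degeneracies.

Let $\mathbf 1$ be the column vector of ones. Let $\Theta$ be the set of $\vartheta=(P_0,\varepsilon,B,\eta,G)$ such that $P_0$ is a positive stochastic matrix, $\varepsilon,\eta\ge0$, and the $K\times K$ matrices $B$ and $G$ satisfy
$$
\|B\|=\|G\|=1,\qquad (P_0\circ B)\mathbf 1=(P_0\circ G)\mathbf 1=0,\qquad 1+\varepsilon B>0,\qquad 1+\eta G>0.
$$
Addition of 1 and inequalities are entrywise. Put
$$
P_1=P_0\circ(1+\varepsilon B),\qquad \tilde Q_a=P_a\circ(1+\eta G).
$$
The matrices $P_1$ and $\tilde Q_0$ are stochastic, while $\tilde Q_1$ need not be.

Fix $h\in\mathcal H$ and write $\sigma_j=1-\pi_j(h,\cdot)$. Define row vectors by
$$
\begin{aligned}
v_1^a&=P_a(x_h,\cdot), & v_{j+1}^a&=(v_j^a\circ\sigma_j)P_a,\\
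e_1^a&=(P_a\circ G)(x_h,\cdot),\quad & e_{j+1}^a&=e_j^a\tilde Q_a+(v_j^a\circ\sigma_j)(P_a\circ G).
\end{aligned} \tag{7}
$$
If $F$ is generated by $(P,\pi)$, then $F_j^a=v_j^a\circ\pi_j$. Induction in (2) gives $V_j^a[\tilde Q]=v_j^a+\eta e_j^a$.

The vectors in (7) are polynomials in $(\vartheta,\sigma)$, and they do not depend on $a$ when $\varepsilon=0$. Thus
$$
\dot v_j=(v_j^1-v_j^0)/\varepsilon,\qquad \dot e_j=(e_j^1-e_j^0)/\varepsilon
$$
are polynomials too, and are defined at $\varepsilon=0$. Set
$$
\Psi_0=(P_0\circ B\circ G)\mathbf 1,\qquad \Psi_j(h)=\dot e_j\circ v_j^0-e_j^0\circ\dot v_j.
$$
Let $\Psi(\vartheta,\pi)$ collect $\Psi_0$ and all $\Psi_j(h)$ with $h\in\mathcal H$ and $1\le j\le J$. Direct substitution gives
$$
\tilde Q_1\mathbf 1-\mathbf 1=\varepsilon\eta\,\Psi_0,\qquad \Phi_j(\tilde Q,F)(h,\cdot)=\varepsilon\eta\ \pi_j(h,\cdot)\circ\Psi_j(h). \tag{8}
$$
Call $\vartheta$ *invisible* if there is a $\delta\in\mathcal N(P)$ with $G(z,y)=\delta(y)$ for all $z,y$.

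**Lemma 2 (Two free hazards).** Fix $\vartheta\in\Theta$, $h\in\mathcal H$, $j\ge1$ and $\sigma_1,\dots,\sigma_{j-1}\in(0,1)^K$. If $\Psi_{j+2}(h)$ vanishes identically as a polynomial in $(\sigma_j,\sigma_{j+1})$, then $\vartheta$ is invisible.

*Proof.* The vectors $v_j^0$ and $v_j^1$ are positive. For each state $y$, both $v_{j+2}^0(y)$ and $\dot v_{j+2}(y)$ are linear forms in $\sigma_{j+1}$, with coefficients that are polynomials in $\sigma_j$.

*Step 1. For each $y$, these two forms are linearly independent for some $\sigma_j\in\mathbb R^K$.*

Define $\Lambda=\log(1+\varepsilon B)$ entrywise if $\varepsilon>0$, and $\Lambda=B$ if $\varepsilon=0$. Since $(P_0\circ B)\mathbf 1=0$, each row of $\Lambda$ either is zero or takes both signs. Also $\Lambda\ne0$.

Take $\sigma_j$ to be the $x$th unit vector. The coefficient of $\sigma_{j+1}(z)$ in $v_{j+2}^a(y)$ is then $v_j^a(x)P_a(x,z)P_a(z,y)$. When $\varepsilon=0$, its coefficient in $\dot v_{j+2}(y)$ is
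$$
P_0(x,z)P_0(z,y)\big[\dot v_j(x)+v_j^0(x)\{B(x,z)+B(z,y)\}\big].
$$
For both $\varepsilon>0$ and $\varepsilon=0$, the two forms are therefore dependent exactly when $\Lambda(x,z)+\Lambda(z,y)$ is constant in $z$.

Suppose this happens for every $x$, and call the constant $\lambda(x)$. Setting $z=y$ gives $\Lambda(x,y)=\lambda(x)-\Lambda(y,y)$ for all $x$. Hence
$$
\Lambda(x,z)=\lambda(x)-\lambda(z)+\Lambda(y,y)\qquad\text{for all }x,z.
$$
If $\Lambda(y,y)\ge0$, the row at which $\lambda$ is largest is nonnegative, so it is zero. This forces $\lambda$ to be constant and $\Lambda(y,y)=0$, and thus $\Lambda=0$. If $\Lambda(y,y)\le0$, the row at which $\lambda$ is smallest gives the same contradiction.

*Step 2. Factorization.*

Independence is the nonvanishing of a minor, which is a polynomial in $\sigma_j$. By Step 1, it holds for all $y$ at once on a nonempty open set $\mathcal U\subset(0,1)^K$. Fix $\sigma_j\in\mathcal U$ and a state $y$. By hypothesis,
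$$
\dot e_{j+2}(y)\,v_{j+2}^0(y)=e_{j+2}^0(y)\,\dot v_{j+2}(y)
$$
in the ring of real polynomials in $\sigma_{j+1}$. The nonzero linear form $v_{j+2}^0(y)$ is prime and does not divide $\dot v_{j+2}(y)$. It therefore divides $e_{j+2}^0(y)$, which has degree at most one.

So $e_{j+2}^0(y)=\kappa v_{j+2}^0(y)$ for a number $\kappa$, and then $\dot e_{j+2}(y)=\kappa\dot v_{j+2}(y)$. Consequently $e_{j+2}^a(y)=\kappa v_{j+2}^a(y)$ for both values of $a$.

Now compare coefficients using (7). The linear terms give $G(z,y)=\kappa$ for every $z$, and we call this value $\delta(y)$. The constant terms give $(e_{j+1}^a\tilde Q_a)(y)=0$.

*Step 3. The vector $\delta$ lies in $\mathcal N(P)$.*

We have shown that $e_{j+1}^a\tilde Q_a=0$ for all $\sigma_j\in\mathcal U$. This expression is affine in $\sigma_j$, so its coefficients vanish. By (7), the coefficient of $\sigma_j(x)$ is $v_j^a(x)$ times row $x$ of
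$$
(P_a\circ G)\tilde Q_a=P_aD_\delta P_aD_{1+\eta\delta}.
$$
Since $v_j^a>0$ and $1+\eta\delta>0$, we obtain $P_aD_\delta P_a=0$ for $a=0,1$. ∎

We use the following standard facts about semialgebraic sets (van den Dries, 1998, Chapters 2 and 4). Projections and closures are semialgebraic and do not increase dimension. If a semialgebraic set projects into a set of dimension $d_1$ with fibres of dimension at most $d_2$, then its dimension is at most $d_1+d_2$. A semialgebraic subset of $\mathbb R^M$ of dimension less than $M$ is Lebesgue null.

**Lemma 3 (One exceptional set).** Under (4), there is a relatively closed semialgebraic null set $\mathcal E$ with the following property. If $\pi\notin\mathcal E$, $\vartheta\in\Theta$ and $\Psi(\vartheta,\pi)=0$, then $\vartheta$ is invisible.

*Proof.* Let $\Theta^*$ be the semialgebraic set of those $\vartheta\in\Theta$ that satisfy $\Psi_0=0$ and are not invisible. The matrix $P_0$ contributes $K(K-1)$ dimensions, and $(\varepsilon,B)$ contributes at most as many.

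Some row of $B$ is nonconstant. In that row, the constraint $\Psi_0=0$ on $G$ is linearly independent of $(P_0\circ G)\mathbf 1=0$. So $(\eta,G)$ contributes at most $K(K-1)-1$ dimensions, and
$$
\dim\Theta^*\le3K(K-1)-1.
$$

The first $2b$ hazard vectors, over all $h\in\mathcal H$, have $M=2bK|\mathcal H|$ coordinates. Define
$$
\mathcal I=\{(\vartheta,\sigma)\in\Theta^*\times(0,1)^M:\ \Psi_{2i+1}(h)=0\text{ for all }h\in\mathcal H,\ 1\le i\le b\}.
$$
Split $\sigma$ into the $b|\mathcal H|$ blocks $(\sigma_{2i-1}(h),\sigma_{2i}(h))$, ordered by increasing $i$. The equation $\Psi_{2i+1}(h)=0$ involves only its own block and earlier blocks.

Fix $\vartheta\in\Theta^*$ and the earlier blocks. By Lemma 2, this equation confines its block to a set of dimension at most $2K-1$. Applying the fibre bound block by block shows that the fibre of $\mathcal I$ over $\vartheta$ has dimension at most $M-b|\mathcal H|$. Therefore, by (4),
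$$
\dim\mathcal I\le 3K(K-1)-1+M-b|\mathcal H|\le M-1.
$$
Let $\mathcal E$ be the set of $\pi$ for which $(1-\pi_j)_{j\le2b}$ lies in the closure of the projection of $\mathcal I$ onto $(0,1)^M$. This set has the stated properties. ∎

### B.2 Proof of Theorem 1

Take $\mathcal E$ from Lemma 3. Every state is some $x_h$, so $\Phi_1=0$ is equivalent to $Q_1/P_1=Q_0/P_0$ entrywise.

(a) Let $Q\ne P$ be compatible. Write $P_1/P_0=1+\varepsilon B$ and $Q_0/P_0=1+\eta G$, with $\varepsilon,\eta>0$ and $\|B\|=\|G\|=1$. This defines a point $\vartheta\in\Theta$ with $\tilde Q=Q$. Lemma 1 and (8) give $\Psi(\vartheta,\pi)=0$. By Lemma 3, after absorbing $\eta$ into $\delta$, we have $Q_a=P_aD_{1+\delta}$ for some $\delta\in\mathcal N(P)$.

Conversely, take any $\pi$, any $\delta\in\mathcal N(P)$ with $1+\delta>0$, and $Q_a=P_aD_{1+\delta}$. These matrices are stochastic, because $P_a\delta=P_aD_\delta P_a\mathbf 1=0$. Each $V_j^a(h,\cdot)$ is a row vector times $P_a$, so $V_j^aD_\delta P_a=0$. Induction in (2) then gives
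$$
V_j^a[Q]=V_j^aD_{1+\delta}
$$
for all records and gap lengths. The implied hazards are $\pi_j^a(h,z)/\{1+\delta(z)\}$. Condition (ii) of Lemma 1 holds, and condition (i) holds exactly when $1+\delta>\pi_{\max}$. This proves (5).

(b) If $P_0=P_1$, then $\Phi_1=0$ forces $Q_0=Q_1$, and every contrast is zero by (1). Moreover, $F_j^0=F_j^1$ for $h\in\mathcal H$ and $j\le J$, so $\Phi(Q,F)=0$ whenever $Q_0=Q_1$. By continuity, condition (i) of Lemma 1 holds for all such pairs near $P$. The common matrix is therefore not identified. ∎

### B.3 Proof of Corollary 1

For the pairs in (5), the identity $P_aD_\delta P_a=0$ gives $Q_a^i=P_a^iD_{1+\delta}$ for all $i\ge1$. Replacing $P$ by $Q$ in (1) is thus the same as replacing $f$ by $(1+\delta)f$. The admissible vectors $\delta$ form a convex neighborhood of zero in $\mathcal N(P)$. This proves (a). Part (b) follows from (a) and Theorem 1(b). ∎

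### B.4 Proof of Proposition 2

Consider the set of $(\vartheta,\pi)$ with $\vartheta\in\Theta$, $(P,\pi)\in\mathcal K$ and $\tilde Q_0\ge c/2$. This set is compact. None of its points is invisible, because $\mathcal N(P)=\{0\}$ and $\|G\|=1$. By Lemma 3 and continuity, $\|\Psi\|$ is bounded below on it by a positive constant.

Now fix a law in $\mathcal M_c(\mathcal K)$ and a pair $Q\in\mathcal Q$, and put $\varphi=\|\Phi(Q,F)\|$. Define $\vartheta$ by $P_1/P_0=1+\varepsilon B$ and $Q_0/P_0=1+\eta G$. If $\varepsilon=0$ or $\eta=0$, choose the corresponding unit matrix arbitrarily subject to its row constraints. Then $\tilde Q_0=Q_0$, and
$$
\Phi_1(Q,F)(h,z)=\pi_1(h,z)\,P_0(x_h,z)\,(Q_1-\tilde Q_1)(x_h,z).
$$
Hence $\|Q_1-\tilde Q_1\|\lesssim\varphi$. Since $Q_1$ is stochastic and $\Phi$ is Lipschitz on bounded sets,
$$
\|\tilde Q_1\mathbf 1-\mathbf 1\|+\|\Phi(\tilde Q,F)\|\lesssim\varphi.
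$$
By (8) and the lower bound on $\|\Psi\|$, we obtain $\varepsilon\eta\lesssim\varphi$. Finally,
$$
(Q_1-Q_0)-(P_1-P_0)=(Q_1-\tilde Q_1)+\varepsilon\eta\,P_0\circ B\circ G,
$$
while $\|P_1-P_0\|\le\varepsilon\lesssim1$ and $\|Q-P\|\lesssim\eta+\varphi$. These bounds give (6). ∎

### B.5 Proof of Theorem 2

For any distribution $p'$ on the feasible records, let $F(p')$ and $g(p')$ be computed as in Section 3.3. Let $\psi(Q,p')$ be the resulting plug-in contrast from (1).

Under a law in $\mathcal M_c$, every feasible record has probability bounded below. The maps $F(\cdot)$ and $g(\cdot)$ are therefore Lipschitz on a neighborhood of $p$ of fixed radius. They are also bounded, so for every $p'$,
$$
\|F(p')-F\|+\|g(p')-g\|\lesssim\|p'-p\|.
$$
The identity $Q_1^i-Q_0^i=\sum_{l=0}^{i-1}Q_1^l(Q_1-Q_0)Q_0^{i-1-l}$ shows that $\|(Q_1^i-Q_0^i)f-\Delta_i\|$ is at most a constant times the left side of (6). The first term of (1) cancels in a contrast. Proposition 2 therefore gives, for every law in $\mathcal M_c(\mathcal K)$, every $Q\in\mathcal Q$ and every $p'$,
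$$
|\psi(Q,p')-\psi|+\|P_1-P_0\|\,\|Q-P\|\lesssim\|\Phi(Q,F(p'))\|+\|p'-p\|. \tag{9}
$$
We also use the multinomial bound $E\|\hat p-p\|^2\le1/n$.

(a) By the definition of $\hat P$, we have $\|\Phi(\hat P,\hat F)\|\le\|\Phi(P,\hat F)\|\lesssim\|\hat p-p\|$. Apply (9) with $(Q,p')=(\hat P,\hat p)$ and take expectations.

(b) By Markov's inequality, $\|\hat p-p\|\le(\alpha n)^{-1/2}$ with probability at least $1-\alpha$. This proves coverage. A law in $\mathcal M_c$ with matrices $Q$ and observed distribution $p'$ has $\Phi(Q,F(p'))=0$ and contrast $\psi(Q,p')$. By (9), every point of $I_n$ is within a constant times $(\alpha n)^{-1/2}+\|\hat p-p\|$ of $\psi$. This bounds the expected length.

(c) When $P_0\ne P_1$, inequality (6) bounds $\|\Phi(Q,F)\|$ below by a positive multiple of $\|Q-P\|$. Since $P$ is interior to $\mathcal Q$, the matrix $\Gamma$ has full column rank.

By (a), $\hat P-P=O_p(n^{-1/2})$. With probability tending to one, $\hat P$ satisfies the first-order condition $\hat\Gamma^\top\Phi(\hat P,\hat F)=0$, where $\hat\Gamma=\Gamma+o_p(1)$ is the Jacobian at $(\hat P,\hat F)$. Substituting
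$$
\Phi(\hat P,\hat F)=\Phi(P,\hat F)+\Gamma(\hat P-P)+O_p(n^{-1})
$$
gives the stated expansion. The term $\Phi(P,\hat F)$ is a function of $\hat p$ that is smooth near $p$ and vanishes at $p$. The plug-in version of (1) is smooth near $(P,p)$. The delta method completes the proof. ∎

## Appendix C Proofs for ordered and continuous states

### C.1 Proof of Theorem 3

Equalities below hold almost everywhere, and integrals are sums in the finite case. Let $Q$ be compatible. By Lemma 1 at $j=1$, we have $Q_a=P_a\circ\gamma$ for a single function $\gamma$. It is bounded, being a ratio of two hazards. We show that $\gamma=1$.

*Step 1. The equation at gap two.* Put $w(z)=\exp\{-q(z)\}$ and $\xi=\exp\{u(h)\}$, so that $1-\pi_1(h,z)=w(z)/\{w(z)+\xi\}$. Fix $(x,y)$ outside a null set, and abbreviate $\gamma(z,y)$ to $\gamma_y(z)$. For a record with $x_h=x$, equation (2) gives
$$
V_2^a[P](h,y)=\int\frac{w\,m_a}{w+\xi}\,dz,\qquad
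V_2^a[Q](h,y)=\rho_a+\int\frac{w\,\gamma_y\,m_a}{w+\xi}\,dz,
$$
where
$$
\rho_a=\int\{\gamma(x,z)-1\}\gamma_y(z)m_a(z)\,dz \tag{10}
$$
does not depend on $\xi$.

Let $\nu(dz)=w(z)m_0(z)\,dz$. Both $\nu(1)=\int d\nu$ and $\nu(r)=\int r\,d\nu$ are finite. Let a prime denote evaluation at $z'$. After division by $\pi_2(h,y)$ and symmetrization, the equation $\Phi_2=0$ becomes
$$
\int\frac{\rho_1-\rho_0r}{w+\xi}\,d\nu+\frac12\iint\frac{(\gamma_y-\gamma_y')(r-r')}{(w+\xi)(w'+\xi)}\,d\nu\,d\nu'=0. \tag{11}
$$

*Step 2. Reduction to a Laplace equation.* Define $k(z,z')=(r-r')/(w-w')$ for $z\ne z'$, and $k(z,z)=0$. This kernel is symmetric and has one strict sign off the diagonal. It is $\nu\otimes\nu$-integrable by condition (ii) and the boundedness of $q$. For bounded $\chi$, put
$$
\mathcal L\chi(z)=\int k(z,z')\{\chi(z')-\chi(z)\}\,\nu(dz').
$$
The partial fraction identity
$$
\frac1{(w+\xi)(w'+\xi)}=\frac1{w'-w}\left(\frac1{w+\xi}-\frac1{w'+\xi}\right)
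$$
turns (11) into
$$
\int\frac{\rho_1-\rho_0r+\mathcal L\gamma_y}{w+\xi}\,d\nu=0. \tag{12}
$$

In the continuous case, condition (i) and Fubini's theorem show that (12) holds for infinitely many $\xi$ in a compact subset of $(0,\infty)$. Its left side is analytic in $\xi$ on $(0,\infty)$, so it vanishes there. Expanding at infinity shows that the numerator is $\nu$-orthogonal to every polynomial in $w$. Since $w$ is bounded and strictly monotone, the numerator is zero.

With $K$ states, the same conclusion follows from $K$ distinct values of $\xi$, because the Cauchy matrix with entries $1/\{w(z)+\xi\}$ is invertible. In both cases,
$$
\mathcal L\gamma_y=\rho_0r-\rho_1. \tag{13}
$$

*Step 3. Solution of the equation.* By symmetry of $k$, integrating (13) against $\nu$ gives $\rho_0\nu(r)=\rho_1\nu(1)$. Also, $\mathcal Lw=\nu(r)-\nu(1)r$. Put $\kappa_1=\rho_0/\nu(1)$. Then $\chi=\gamma_y+\kappa_1w$ is bounded and satisfies $\mathcal L\chi=0$. Therefore
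$$
0=-2\int\chi\,\mathcal L\chi\,d\nu=\iint k\,(\chi-\chi')^2\,d\nu\,d\nu',
$$
and $\chi$ equals a constant $\kappa_0$.

The function $\gamma_y$ does not involve $x$, and $w$ is not constant. So $\kappa_0$ and $\kappa_1$ depend only on $y$:
$$
\gamma(z,y)=\kappa_0(y)-\kappa_1(y)w(z). \tag{14}
$$
Averaging (14) over two fixed sets on which $w$ has different averages shows that $\kappa_0$ and $\kappa_1$ are bounded and measurable.

*Step 4. Normalization.* By (10), (14) and $\rho_0=\kappa_1\int w\,m_0\,dz$,
$$
Q_0^2(x,y)=\rho_0+\int\gamma_y\,m_0\,dz=\kappa_0(y)P_0^2(x,y).
$$
Integrating over $y$ gives $P_0^2(\kappa_0-1)=0$. Two applications of condition (iii) give $\kappa_0=1$. Next, (14) and $\int Q_0(z,y)\,dy=1$ give $w(z)(P_0\kappa_1)(z)=0$, so $\kappa_1=0$.

Thus $\gamma=1$ and $Q=P$. Proposition 1 then identifies the policy means. ∎

### C.2 Proof of Corollary 2

Here $r(z)$ is proportional to $\exp\{\beta(1-\phi)z\}$.

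Suppose $\beta\phi(1-\phi)\ne0$. Then $r$ is strictly monotone. By the Cauchy mean value theorem, the difference quotient in condition (ii) grows at most exponentially in $|z|+|z'|$. Since $m_0$ is proportional to a Gaussian density, condition (ii) holds. Condition (iii) holds because $\phi\ne0$ and Gaussian convolution is injective on bounded functions. Theorem 3 applies.

Suppose instead that $\beta\phi(1-\phi)=0$. Choose a bounded function $\chi$, not almost everywhere zero, with mean zero under both $N(0,1)$ and $N(\beta,1)$. Put
$$
Q_a(x,z)=P_a(x,z)\{1+\eta\chi(z-\phi x)\}.
$$
The hazards are bounded away from 1, so induction in (2) shows that $V_j^a[Q]/V_j^a[P]\to1$ uniformly as $\eta\to0$. Condition (i) of Lemma 1 thus holds for small $\eta$. Also $\Phi_1=0$ by construction.

If $\beta=0$ or $\phi=1$, then $r$ is constant in $z$. Both $V_2^1[Q]/V_2^0[Q]$ and $V_2^1[P]/V_2^0[P]$ equal that constant. If $\phi=0$, then $\rho_a=0$ in (10), and $V_2^a[Q](h,y)=\{1+\eta\chi(y)\}V_2^a[P](h,y)$ for both $a$. In each case $\Phi_2=0$, so the pair $Q\ne P$ is compatible. ∎
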